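# Convexity-preserving approximation by weak linear bilevel programs and a lower bound for their linear reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact penalty method of Zheng, Wan, Sun and Zhang turns a weak linear bilevel program into a bilinear program. We ask whether a small linear program can serve instead, at least approximately, when the leader's objective is convex. We first prove that every 1-Lipschitz convex function on a cube that polynomial-size circuits can evaluate is within $\varepsilon$ of the *convex* objective of a weak linear bilevel program. The size of this program is polynomial in the dimension and in $\log(1/\varepsilon)$. It follows that every compact convex subset of the cube with such a support function is within $\varepsilon$ of a polytope with a virtual extended formulation of polynomial size. We then construct programs of polynomial size, with $n$ leader variables, whose objective is a norm that no linear program with $N$ inequalities approximates within a factor smaller than $c\,n^{1/4}/\log^{3/2}(n+N)$.

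**Keywords** Weak linear bilevel programming · Exact penalty · Polyhedral approximation · Extended formulation

**Mathematics Subject Classification** 90C05 · 90C25 · 90C26 · 68Q17

## 1 Introduction

A weak linear bilevel program has the form

$$\min_{x\in X}\ \big[c_1^Tx+v(x)\big],\qquad v(x)=\sup_{y\in\Psi(x)}d_1^Ty, \tag{1}$$

where $X\subset R^n$ and $\Psi(x)$ consists of the minimizers in

$$\varphi(x)=\min_{y\in Y(x)}d_2^Ty,\qquad Y(x)=\{y\in R^m\mid Ax+By\le b,\ y\ge0\}. \tag{2}$$

Following Aboussoror and Mansouri [1], Zheng, Wan, Sun and Zhang [21] penalize the follower's optimality gap. Their penalized objective is

$$\begin{aligned}v_k(x)&=k\varphi(x)+\max_{y\in Y(x)}(d_1-kd_2)^Ty\\&=\min\{kd_2^Ty+(b-Ax)^Tu\mid y\in Y(x),\ -B^Tu\le kd_2-d_1,\ u\ge0\}.\end{aligned} \tag{3}$$

Under compactness assumptions, $v_k=v$ on $X$ for all large $k$ [21, Theorem 3]. Thus $v$ is a difference of two convex value functions of linear programs, and it has a bilinear formulation of about the same size as (1).

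If $v$ is convex, one may hope to improve (3) to a small linear formulation. Recent work rules out an *exact* one. Hertrich and Loho [11] call an identity $P+Q=R$ of polytopes, together with extended formulations of $Q$ and $R$, a *virtual extended formulation* of $P$. This is the first line of (3) in the language of support functions. Black et al. [5] proved that such formulations can be exponentially smaller than ordinary ones. By [20], they exist with polynomial size for every rational polytope that has vertices of polynomial encoding length and admits exact linear optimization in polynomial time. This includes the perfect matching polytope, whose ordinary formulations are exponential [16].

These results do not settle the approximate question. Maximum weight matching, for instance, has polynomial-size linear approximations within any fixed factor greater than one. Strong lower bounds for linear approximation are known for semidefinite sets [6, 9], in contrast with the Euclidean ball [4]. Such sets are not polytopes, however, so [20] does not apply to them.

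We remove the need for polyhedrality and for exact optimization.

- Every 1-Lipschitz convex function on $[-1,1]^n$ with polynomial-size evaluation circuits is within $2^{-\ell}$ of a convex function $v$ of the form (1), with data of size polynomial in $n+\ell$ (Theorem 1).
- Every compact convex subset of the cube with such a support function is within $2^{-\ell}$ of a polytope with a virtual extended formulation of size polynomial in $n+\ell$ (Theorem 2).
- There are programs (1) of polynomial size in which $v$ is a norm and, for fixed $0<\gamma\le1/4$, every linear formulation within a factor $n^{1/4-\gamma}$ needs $\exp(\Omega(n^{2\gamma/3}))$ inequalities (Theorem 3).

*Remark 1* The difficulty is to keep $v$ convex. Interpolation on a fine grid generally destroys convexity. The maximum of the tangent planes at the grid points is convex, but for a quadratic function its evaluation is already a closest vector problem. We construct a maximum of exponentially many convex functions in which the few relevant terms can be found at each point.

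Several ingredients are borrowed. The smoothing is the one behind the entropic barrier [7]. Coverings by locally adapted cells are used for polytope approximation in fixed dimension in [3]. Rounding with random shifts appears in [17], and medians are used to repair digit extraction in [14]. The estimate in Sect. 4 adapts an argument of Fawzi [9].

Section 2 shows how to realize a function in the form (1) with an exact penalty. Section 3 contains the approximation theorems, and Sect. 4 the example and the lower bound. Section 5 concludes.

## 2 Penalty method

From now on $X=[-1,1]^n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and poly for a polynomial with absolute coefficients. We retain the hypotheses of [21].

**Assumptions**

(A1) The sets $Y(x)$, $x\in X$, are nonempty and lie in a common compact set.

(A2) $X$ is a polytope.

An *instance* is a problem (1) with rational data and $c_1=0$ that satisfies (A1) and (A2). A *network* is a sequence of assignments

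$$y_i=\max\{0,\alpha_i(x,y_1,\dots,y_{i-1})\},\qquad i=1,\dots,m,$$

with rational affine functions $\alpha_i$, and a rational affine function of $(x,y)$ as output. Networks can form sums, maxima and minima. The *size* of an instance or a network is its encoding length.

The first lemma is the familiar weighting of lexicographic objectives; compare [18].

**Lemma 1** *A function computed on $X$ by a network of size $s$ is the function $v$ of an instance of size $\mathrm{poly}(n+s)$. In this instance, $v_k=v$ for all $k\ge1$.*

*Proof* After adding two assignments, we may assume that the output is $d_1^Ty=y_{m-1}-y_m$. Let the integer $\Lambda\ge1$ bound the absolute values of all coefficients. The vector $y^*$ computed at $x\in X$ has entries at most $\Lambda'=(n+1)(\Lambda+1)^m$. Define $Y(x)$ and $d_2$ by

$$0\le y_i\le\Lambda',\qquad y_i\ge\alpha_i(x,y_1,\dots,y_{i-1}),\qquad d_{2,i}=2(4\Lambda+1)^{m-i}.$$

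Then $y^*\in Y(x)$, and (A1) holds.

Let $y\in Y(x)$ and $h=y-y^*$. The constraints give $h_i\ge-\Lambda\sum_{j<i}|h_j|$, and hence $h_i\ge|h_i|-2\Lambda\sum_{j<i}|h_j|$. Since $\sum_{i>j}d_{2,i}\le d_{2,j}/(4\Lambda)$, we obtain

$$d_2^Th\ge\tfrac12\sum_jd_{2,j}|h_j|\ge\|h\|_1\ge d_1^Th.$$

Therefore $\Psi(x)=\{y^*\}$, and $y^*$ attains the maximum in (3) when $k\ge1$. □

A *local description* of $V:X\to R$ with mesh $2^{-t}$ is a Boolean circuit that maps each $\hat x\in X\cap2^{-t}Z^n$ to a list of affine functions $\lambda_{jil}$ such that

$$V(x)=\max_j\sum_i\max_l\lambda_{jil}(x)\qquad\text{for all }x\in X\text{ with }\|x-\hat x\|_\infty\le2^{-t}. \tag{4}$$

The index ranges do not depend on $\hat x$. Each coefficient is output as a difference of two nonnegative binary fixed-point numbers, and every digit counts towards the size of the circuit.

**Lemma 2** *If $V$ has a local description of size $s$ and mesh $2^{-t}$, then a network of size $\mathrm{poly}(n+t+s)$ computes $V$ on all of $X$.*

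*Proof* Let $p$ be the least integer with $2^p\ge2n+1$, and put $\chi(a)=\min\{1,\max\{0,1+2^pa\}\}$. For $\theta=0,\dots,2n$ we build one copy of the following network.

Let $a_i=2^t(x_i+1)+\theta2^{-p}$, and compute

$$\beta_{il}=\chi\Big(a_i-2^l-\sum_{l'>l}2^{l'}\beta_{il'}\Big),\qquad l=t+1,\dots,0.$$

These are the binary digits of $\lfloor a_i\rfloor$ unless the fractional part of $a_i$ exceeds $1-2^{-p}$. For fixed $x$ and $i$, this exception occurs for at most one $\theta$. Hence at least $n+1$ copies obtain all their digits correctly. In such a copy, $\hat x_i=2^{-t}\lfloor a_i\rfloor-1$ defines a grid point of $X$ with $\|x-\hat x\|_\infty\le2^{-t}$.

Next, simulate the Boolean circuit by the operations $\min$, $\max$ and $\beta\mapsto1-\beta$. The product of a digit $\beta$ and a coordinate $x_i$ equals $\max\{-\beta,\min\{\beta,x_i\}\}$, so the network can evaluate (4).

At least $n+1$ of the $2n+1$ copies thus return $V(x)$. Their median, computed by sorting with minima and maxima, equals $V(x)$. □

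## 3 Main results

Fix an integer $\ell\ge1$ and a function $f$ with the following property.

(A3) $f:X\to R$ is convex, $f(0)=0$, and $|f(x)-f(x')|\le\|x-x'\|_1$ on $X$.

An *$L$-bit circuit* for $f$ is a Boolean circuit that returns $f(x)$ with error at most $2^{-L}$ for each $x\in X\cap2^{-L}Z^n$. By (A3), it provides the values of $f$ on all of $X$ with error at most $(n+1)2^{-L}$.

We use the following known facts.

**(F1)** A real log-concave random variable $\xi$ with mean 0 and variance 1 satisfies $|\mathbb E\xi^3|\le2$ [7] and $\mathbb E\xi^4=O(1)$ [13]. Linear images of log-concave distributions are log-concave.

**(F2)** Let a smooth function $\Phi$ on $R^n$ have positive definite Hessian $H$, and write $\|h\|_x^2=h^TH(x)h$. Suppose that $|D^3\Phi(x)[h,h,h]|\le2\|h\|_x^3$ for all $x,h$. If $r=\|h\|_x<1$, then [15, Theorem 2.1.1]

$$(1-r)^2H(x)\preceq H(x+h)\preceq(1-r)^{-2}H(x). \tag{5}$$

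By integration, the second-order Taylor polynomial at $x$ has error at most $r^3$ at $x+h$ when $r\le1/2$.

**(F3)** Let $\kappa$ be convex on $X$, with $|\kappa(0)|$ and its Lipschitz constant at most $\Lambda\ge2$. Suppose that an oracle returns its values to any requested number of bits. Then $\min_X\kappa$ can be computed to $L$ bits in time $\mathrm{poly}(n+\log\Lambda+L)$ [10, Sect. 4.3]. In time $\mathrm{poly}(n+\log\Lambda+L+1/\eta)$, randomized algorithms can also do the following [8, 12, 13]:

- compute $\ln\int_Xe^{-\kappa}$ within $\eta$, with probability at least $9/10$;
- produce, to $L$ bits, a random point whose law is within total variation distance $\eta$ of the density proportional to $e^{-\kappa}$.

Let $M$ be a power of two such that $1+n(4+\ln M)\le2^{-\ell}M$ and $\log M=O(\ell+\log n)$. Let $\sigma$ be the largest power of two not exceeding $1/(64n^2)$. Put

$$\delta=\sigma^8,\qquad\eta=\sigma^{20},\qquad\zeta=\sigma^2/128,\qquad2^{-t}=\sigma^{12}/M,\qquad\mathcal G=2X\cap2^{-t}Z^n.$$

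Note that $1/\eta$ is polynomial in $n$ and independent of $\ell$. This is why random sampling will suffice for an exponentially small final error.

With $f^*(p)=\max_{x\in X}[p^Tx-f(x)]$, define on $R^n$

$$\Phi(x)=\tfrac12\|x\|^2+\ln\Big(2^{-n}\int_Xe^{M(p^Tx-f^*(p))}\,dp\Big).$$

**Lemma 3** *The function $\Phi$ satisfies the hypotheses of* (F2), *and $I\preceq H(x)\preceq(1+nM^2)I$ everywhere. On $X$ we have $|\Phi-Mf|\le n(4+\ln M)$.*

*Proof* Let $p$ have the log-concave density proportional to the integrand. Then

$$\nabla\Phi(x)=x+M\,\mathbb Ep,\qquad H(x)=I+M^2\,\mathrm{Cov}(p), \tag{6}$$

and $D^3\Phi(x)[h,h,h]$ is the third central moment of $Mh^Tp$. The first two claims follow from (F1) and $\|p\|^2\le n$.

Let $x\in X$. By (A3), $f$ has a subgradient $\bar p\in X$ at $x$. The function $p\mapsto p^Tx-f^*(p)$ attains its maximum $f(x)$ at $\bar p$ and is 2-Lipschitz for $\|\cdot\|_1$. Hence the exponent is at most $Mf(x)$ everywhere. It is at least $Mf(x)-4n$ on the set $(1-1/M)\bar p+X/M\subset X$, which has volume $2^nM^{-n}$. This proves the last claim. □

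**Lemma 4** *There is an absolute polynomial $L_0$ with the following property. If $f$ has an $L_0(n+\ell)$-bit circuit of size $s$, then a Boolean circuit of size $\mathrm{poly}(n+\ell+s)$ maps every $z\in\mathcal G$ to a number $\hat\Phi(z)$, a vector $\hat g(z)$ and a symmetric matrix $\hat H(z)$, all dyadic, such that for all $h$,*

$$|\hat\Phi(z)-\Phi(z)|\le\eta,\quad|(\hat g(z)-\nabla\Phi(z))^Th|\le\eta\|h\|_z,\quad|h^T(\hat H(z)-H(z))h|\le\eta\|h\|_z^2. \tag{7}$$

*Proof* By (F3), an oracle for $f$ gives an oracle for $f^*$. Apply (F3) to $\kappa(p)=M(f^*(p)-p^Tz)$, for which $\Lambda=O(nM)$. This estimates $\Phi(z)$.

Estimate the moments in (6) by empirical moments. In coordinates where $p$ has mean 0 and covariance $I$, its fourth moments are bounded by (F1). By Chebyshev's inequality, $\mathrm{poly}(n/\eta)$ exact samples give the last two bounds in (7), with $\eta/10$ in place of $\eta$, with probability at least $0.95$. The samples from (F3) can be coupled with exact ones with probability at least $0.95$. Rounding to polynomially many bits is harmless because $H\succeq I$. Thus one trial achieves (7) with $\eta/5$ with probability at least $3/4$. Call such a trial good.

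Say that one trial confirms another if the second satisfies (7) with $3\eta/5$ when the estimates of the first replace the true value, gradient and Hessian. This can be tested in polynomial time. Good trials confirm each other, and a trial confirmed by a good one satisfies (7). Run $O(nt)$ independent trials and return one that is confirmed by a majority. The result satisfies (7) whenever most trials are good, so the failure probability can be made less than $1/|\mathcal G|$.

As in [2], some fixed choice of the random bits therefore works for all $z\in\mathcal G$. The oracle algorithm runs in time $\mathrm{poly}(n+\ell)$ and requests only polynomially many bits of $f$. This determines $L_0$. Replacing the oracle by the given circuit proves the lemma. □

Next we round a positive definite matrix $H$ so that nearby matrices are usually rounded in the same way. A *seed* consists of numbers $\omega_{ij}$, $1\le i\le j\le n$, and a vector $\xi\in R^n$, with all entries in $\{0,\sigma,\dots,1-\sigma\}$. In a random seed, the entries are independent and uniform.

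Write $H=U^TDU$, where $U$ is unit upper triangular and $D=\mathrm{diag}(D_i)$. Choose powers of two $\tau_i$ and set $\Delta=\mathrm{diag}(\tau_i)$. Then choose a unit upper triangular matrix $G$ with entries in $\sigma Z$, and set $E=\Delta U\Delta^{-1}G-I$. We require

$$D_i/\tau_i^2\in[1+\omega_{ii},\,4(1+\omega_{ii})),\qquad E_{ij}/\sigma\in[\omega_{ij}-1,\,\omega_{ij})\quad(i<j). \tag{8}$$

The first condition determines $\Delta$. The second determines each column of $G$ from the bottom upwards, as in the size reduction of a lattice basis, because

$$E_{ij}=G_{ij}+\sum_{i<l\le j}(\Delta U\Delta^{-1})_{il}G_{lj}. \tag{9}$$

We call $T=G^{-1}\Delta$ the *frame* of $H$. The *margin* of $H$ is the least distance from a number in (8) to an endpoint of its interval. The frame is dyadic, and both frame and margin are computable in polynomial time for rational $H$.

**Lemma 5** *Let $H$ be positive definite, with frame $T$.*

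(a) *We have $\frac12T^TT\preceq H\preceq9T^TT$.*

(b) *For a random seed, the margin is less than $2\sigma$ with probability at most $1/16$.*

(c) *Suppose that the margin is at least $\sigma$ and $(1-\sigma^5)H\preceq H'\preceq(1+\sigma^5)H$. Then $H'$ has frame $T$, and its margin differs from that of $H$ by less than $\sigma$.*

*Proof* (a) We have $H=T^T(I+E)^TD\Delta^{-2}(I+E)T$, where $I\preceq D\Delta^{-2}\preceq8I$ and $\|E\|\le n\sigma\le1/64$.

(b) If $D_i/\tau_i^2$ is at distance less than $2\sigma$ from an endpoint, then $|4^{-j}D_i-1-\omega_{ii}|<2\sigma$ for some integer $j$. At most one $j$ is possible, so this happens for at most four values of $\omega_{ii}$. By (9), the fractional part of $E_{ij}/\sigma$ does not depend on $\omega_{ij}$. Given the other entries of the seed, at most four values of $\omega_{ij}$ are therefore bad. The total probability is at most $4\sigma n^2\le1/16$.

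(c) Write $H'=U'^TD'U'$ and $W=D'^{1/2}U'U^{-1}D^{-1/2}$. The matrix $W$ is upper triangular, and its squared singular values lie in $[1-\sigma^5,1+\sigma^5]$. Its diagonal entries are eigenvalues, so $W_{ii}^2=D_i'/D_i$ lies in the same interval. So do the squared column norms. Hence $|W_{ij}|\le\sqrt2\,\sigma^{5/2}$ for $i<j$.

By (8), the unit upper triangular matrix $W'=\Delta U'U^{-1}\Delta^{-1}$ then has off-diagonal entries of absolute value at most $5\sigma^{5/2}$. If we use the same $\Delta$ and $G$ for $H'$, we get $I+E'=W'(I+E)$. Therefore

$$|E'_{ij}-E_{ij}|\le6\sigma^{5/2}<\sigma^2,\qquad|D_i'-D_i|/\tau_i^2\le8\sigma^5<\sigma.$$

Every number in (8) moves by less than $\sigma$ and stays in its interval. The claim follows from the uniqueness of $\Delta$ and $G$. □

The frame and margin of a point $z\in\mathcal G$ are those of $\hat H(z)$. Since $\tau_i^2\le D_i\le\|\hat H(z)\|\le4nM^2$, Lemma 5(a) and (7) give

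$$\|h\|_z\le4\|Th\|,\qquad\|T\|\le3\sqrt n\,M,\qquad\tau_i\le M/\sigma. \tag{10}$$

If $\|T(z'-z)\|_\infty\le\delta$, then $\|z'-z\|\le\|z'-z\|_z\le\sigma^7$. Together with (5) and (7), this shows that

$$z'\in\mathcal G,\ \ \|T(z'-z)\|_\infty\le\delta\ \Longrightarrow\ (1-\sigma^5)\hat H(z)\preceq\hat H(z')\preceq(1+\sigma^5)\hat H(z). \tag{11}$$

Given a seed, call $z\in\mathcal G$ a *centre* if its margin is at least $\sigma$ and its frame satisfies $Tz/\delta-\xi\in Z^n$. Its local coordinates are $w(x)=T(x-z)/\delta$. By (10),

$$\|x-\hat x\|_\infty\le2^{-t}\ \Longrightarrow\ \|w(x)-w(\hat x)\|\le\sigma^3. \tag{12}$$

The matrix $S=T^{-T}\hat H(z)T^{-1}$ satisfies $\frac12I\preceq S\preceq9I$. By a fixed polynomial-time procedure, such as approximate Cholesky factorization, compute a dyadic matrix $C$ with $\|C^TC+\frac14I-S\|\le\eta$. Then $\|C\|\le3$. For $a>0$, put $Z_a=\sigma^2Z\cap[-a,a]$ and

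$$\pi_a(\mu)=\max_{\nu\in Z_a}\big(\nu\mu-\tfrac12\nu^2\big)=\tfrac12\mu^2-\tfrac12\mathrm{dist}(\mu,Z_a)^2. \tag{13}$$

The *patch* at the centre $z$ is the convex piecewise linear function

$$g(x)=\hat\Phi(z)+\hat g(z)^T(x-z)+\delta^2\Theta(w(x)),$$

where

$$\Theta(w)=\sum_{i=1}^n\pi_{2n}\big((Cw)_i\big)+\frac14\sum_{i=1}^n\pi_{1/2-\sigma}(w_i).$$

A patch follows $\Phi$ on most of the cell $\|w\|_\infty\le1/2$ and stays below $\Phi$ by a definite amount everywhere outside it.

**Lemma 6** *Every patch $g$ satisfies, for all $x\in R^n$:*

(a) $g(x)\le\Phi(x)+\zeta\delta^2$;

(b) $g(x)\ge\Phi(x)-2\zeta\delta^2$ *if* $\|w(x)\|_\infty\le\frac12-\sigma$;

(c) $g(x)\le\Phi(x)-3\zeta\delta^2$ *if* $\|w(x)\|_\infty\ge\frac12-\frac\sigma2$.

*Proof* With $w=w(x)$, define the convex functions

$$F(w)=\delta^{-2}\big[\Phi(x)-\hat\Phi(z)-\hat g(z)^T(x-z)\big],\qquad q(w)=\tfrac12\|Cw\|^2+\tfrac18\|w\|^2.$$

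Then $\Phi-g=\delta^2(F-\Theta)$.

First let $\|w\|\le1/\sigma$. By (10), $r=\|x-z\|_z\le4\delta/\sigma$. From (F2), (7) and the choice of $C$, we get

$$|F(w)-q(w)|\le\delta^{-2}\big(r^3+\eta+\eta r+\tfrac12\eta r^2\big)+\tfrac12\eta\|w\|^2\le64\sigma^5+3\sigma^4\le\zeta. \tag{14}$$

By (13),

$$q(w)-\Theta(w)=\frac12\sum_i\mathrm{dist}\big((Cw)_i,Z_{2n}\big)^2+\frac18\sum_i\mathrm{dist}(w_i,Z_{1/2-\sigma})^2\ge0.$$

In case (b), we have $\|w\|\le1/\sigma$ and $\|Cw\|_\infty\le2n$, so this expression is at most $n\sigma^4\le\zeta$. In case (c), it is at least $\sigma^2/32=4\zeta$. This proves (b), and also (a) and (c) when $\|w\|\le1/\sigma$.

Now let $\|w\|>1/\sigma$. Apply (14) at $0$ and at $w/(\sigma\|w\|)$. Convexity gives

$$F(w)\ge-\zeta+\Big(\frac1{8\sigma}-2\zeta\sigma\Big)\|w\|\ge-\zeta+(8n^2-2\zeta\sigma)\|w\|.$$

On the other hand, $\Theta(w)\le2n\|Cw\|_1+\frac18\|w\|_1\le7n^2\|w\|$. Hence $F(w)-\Theta(w)\ge1$, which gives (a) and (c). □

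Given $J$ seeds and a point $\hat x\in\mathcal G\cap X$, the following procedure lists at most $J$ patches.

**Algorithm 1** For each seed, carry out these steps.

Step 1. Compute the frame $T$ of $\hat x$.

Step 2. Round the coordinates of $T\hat x/\delta-\xi$ to nearest integers, obtaining $\nu\in Z^n$. Set $z=\delta T^{-1}(\nu+\xi)$.

Step 3. If $z\in\mathcal G$ and $z$ is a centre for this seed, output its patch.

**Theorem 1** *Let $f$ satisfy* (A3) *and have an $L_0(n+\ell)$-bit circuit of size $s$. Then there is an instance of size $\mathrm{poly}(n+\ell+s)$ whose function $v$ is convex on $X$ and satisfies*

$$|v(x)-f(x)|\le2^{-\ell},\qquad v_k(x)=v(x)\qquad(x\in X,\ k\ge1).$$

*Moreover, a network of size $\mathrm{poly}(n+\ell+s)$ computes $v$ on $X$.*

*Proof* Fix the circuit of Lemma 4. We first choose the seeds.

Run Steps 1 and 2 for a fixed $\hat x\in\mathcal G\cap X$ and a random seed. Since $\xi$ is independent of $T$, each coordinate of $T(\hat x-z)/\delta$ exceeds $\frac12-2\sigma$ in absolute value with probability at most $4\sigma$. By Lemma 5(b), the following event has probability at least $1/2$: the margin of $\hat x$ is at least $2\sigma$, and

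$$\|T(\hat x-z)/\delta\|_\infty\le\tfrac12-2\sigma.$$

Suppose that it occurs. By (10), $z=\delta\Delta^{-1}G(\nu+\xi)$ lies in $(\sigma^{11}/M)Z^n$, and $\|z-\hat x\|\le\sigma^7$. Thus $z\in\mathcal G$. By (11) and Lemma 5(c), $z$ has frame $T$ and margin at least $\sigma$. Hence $z$ is a centre.

There are at most $2^{n(t+2)}$ points $\hat x$. We can therefore fix $J=n(t+2)+1$ seeds so that, for every $\hat x$, the event occurs for at least one of them. By (12), every $x\in X$ then satisfies $\|w(x)\|_\infty\le\frac12-\sigma$ for some centre.

Let $V$ be the maximum of the patches at *all* centres of these $J$ seeds. It is convex and piecewise linear. By Lemma 6(a) and (b),

$$\Phi-2\zeta\delta^2\le V\le\Phi+\zeta\delta^2\quad\text{on }X. \tag{15}$$

Lemma 3 and the choice of $M$ give $|V/M-f|\le2^{-\ell}$ on $X$.

It remains to find a local description of $V$. Let $x\in X$ and $\hat x\in\mathcal G\cap X$ satisfy $\|x-\hat x\|_\infty\le2^{-t}$. Take a patch that attains $V(x)$, with its seed, centre $z$ and frame $T$. By (15) and Lemma 6(c), $\|w(x)\|_\infty<\frac12-\frac\sigma2$. By (12), $\|w(\hat x)\|_\infty<\frac12$.

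Since $z$ has margin at least $\sigma$, (11) and Lemma 5(c) show that $\hat x$ has the same frame $T$. Step 2 then returns exactly $z$. Consequently, $V(x)$ is the maximum of the patches that Algorithm 1 lists at $\hat x$. In particular, the list is nonempty, and we pad it to length $J$ by repetition.

Between $\hat x$ and $x$, the argument of each function $\pi_a$ in these patches changes by at most $3\sigma^3<\sigma^2$. We may therefore restrict the maximum in (13) to a maximizer at $\hat x$ and its neighbours in $Z_a$. This yields a formula (4) with $J$ sums, each of $2n+1$ maxima of at most three affine functions. Its coefficients are dyadic, and a circuit of size $\mathrm{poly}(n+\ell+s)$ computes them from $\hat x$. Lemmas 2 and 1, applied to $v=V/M$, finish the proof. □

*Remark 2* The computability hypothesis is necessary. For any instance, $v(x)$ is found by solving two linear programs. Hence a family $(f_n)$ satisfying (A3) has convex approximations as in Theorem 1 of size polynomial in $n+\ell$, for all $\ell$, if and only if it has $L$-bit circuits of size polynomial in $n+L$, for all $L$.

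We now pass to sets. The support function of a nonempty compact convex set $K\subset X$ is $f_K(x)=\max_{p\in K}p^Tx$, and its restriction to $X$ satisfies (A3). Let $B_1$ be the unit ball of $\|\cdot\|_1$. For a polytope $P$, let $\mathrm{xc}(P)$ be the least number of inequalities describing a polyhedron that projects onto $P$.

**Theorem 2** *Let $n\ge2$, and let $K\subset X$ be nonempty, compact and convex. Suppose that $f_K$ has an $L_0(n+\ell+7)$-bit circuit of size $s$. Then there are polytopes $P,Q,R$ with*

$$K\subset P\subset K+2^{-\ell}B_1,\qquad P+Q=R,\qquad\mathrm{xc}(Q)+\mathrm{xc}(R)\le\mathrm{poly}(n+\ell+s).$$

*Moreover, a network of size $\mathrm{poly}(n+\ell+s)$ computes $f_P$ on $R^n$.*

*Proof* Put $\varepsilon=2^{-\ell-1}$. Theorem 1 gives a network computing a convex function $v$ with $|v-f_K|\le\varepsilon/64$ on $X$. For each signed coordinate vector $a$, multiply all constant terms of this network by $2a^Tx$. The resulting network has no constant terms and computes a function $v^a$ on $R^n$.

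At nonzero points of the cone $C_a=\{x\mid\|x\|_\infty\le2a^Tx\}$, we have

$$v^a(x)=2a^Tx\cdot v\big(x/(2a^Tx)\big).$$

Thus $v^a$ is convex on $C_a$, and $|v^a-f_K|\le\frac\varepsilon{32}\|x\|_\infty$ there. On all of $R^n$, we have $|v^a-f_K|\le\Lambda\|x\|_\infty$ for an integer $\Lambda$ of polynomial encoding length. Define

$$h(x)=\max_a\Big[v^a(x)+\varepsilon a^Tx-3\Lambda\max\big\{0,\|x\|_\infty-\tfrac43a^Tx\big\}\Big].$$

Let $x\ne0$. We bound the term indexed by $a$ in three cases.

- If $x\notin C_a$, it is at most $f_K(x)+\frac\varepsilon2\|x\|_\infty$.
- If $x\in C_a$, it is at most $f_K(x)+\frac\varepsilon{32}\|x\|_\infty+\varepsilon a^Tx$.
- If $a^Tx=\|x\|_\infty$, it is at least $f_K(x)+\frac{31}{32}\varepsilon\|x\|_\infty$.

Hence $f_K(x)\le h(x)\le f_K(x)+2^{-\ell}\|x\|_\infty$, and every maximizing $a$ satisfies $a^Tx\ge\frac{15}{16}\|x\|_\infty$. For such an $a$, a neighbourhood of $x$ lies in $C_a$, and the last summand vanishes on it. So $h$ is convex near every nonzero point. It is therefore convex on each segment that avoids the origin, and by continuity on $R^n$.

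Since $h$ is also piecewise linear and positively homogeneous, it is the support function of a polytope $P$. The bounds on $h$ give the two inclusions. A network of polynomial size without constant terms computes $h$. Finally, if such a network with $m$ assignments computes $f_P$, then $P+Q=R$ for some polytopes with $\mathrm{xc}(Q)+\mathrm{xc}(R)=O(m)$ [11, Sect. 4.1]. □

*Remark 3* Theorem 2 applies to the set of positive semidefinite $r\times r$ matrices of trace one, whose support function is a largest eigenvalue. Ordinary extended formulations need $\exp(\Omega(\sqrt r))$ inequalities to approximate this set even with constant relative error [9, Theorem 1].

## 4 The example and the lower bound

A *linear formulation of $v$ with factor $\rho\ge1$* is a polyhedron $\Pi$, in the variables $x$, a scalar $\tau$ and any further variables $z$, such that

$$v(x)\le\min\{\tau\mid(x,\tau,z)\in\Pi\text{ for some }z\}\le\rho\,v(x)\qquad(x\in X). \tag{16}$$

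We allow real coefficients and any number of equations, and count only inequalities. Such a formulation would replace (3) for all $c_1$ at once.

*Example 1* Let $r\ge3$ and $n=r(r-1)/2$. For $x\in R^n$, let $\Gamma(x)$ be the symmetric $r\times r$ matrix with zero diagonal and entries $x_{jl}$, $j<l$. Put $f(x)=\|\Gamma(x)\|$.

Since $\|x\|_\infty\le f(x)\le\|x\|_1$, the norm $f$ is the support function of a subset of $X$. It can be evaluated to $L$ bits in time $\mathrm{poly}(n+L)$ by bisection and tests for positive semidefiniteness. Take $P$ from Theorem 2 with $\ell=1$, and set

$$v(x)=\max\{f_P(x),f_P(-x)\}.$$

Then $v$ is a norm and $f\le v\le2f$. By Lemma 1, its restriction to $X$ is the objective of an instance of size $\mathrm{poly}(n)$, in which $v_k=v$ for all $k\ge1$.

**Theorem 3** *There is an absolute constant $c>0$ such that every linear formulation of the function $v$ of Example 1, with $N$ inequalities and factor $\rho$, satisfies*

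$$\rho\ge\frac{c\,n^{1/4}}{\log^{3/2}(n+N)}.$$

*Proof* We follow the proof of [9, Theorem 2], with random signs in place of Gaussian entries and with the factor left free. We use the following consequence of hypercontractivity [9, Lemma 3]. Let $w$ be uniform on $\{\pm1\}^r$. If $0\le p(w)\le\Lambda$, $\mathbb Ep=1$ and $\Lambda\ge3$, then

$$\Big(\sum_{j<l}\big(\mathbb E[p(w)w_jw_l]\big)^2\Big)^{1/2}\le3\ln\Lambda. \tag{17}$$

For an absolute constant $C_0\ge1$, the set $\mathcal S=\{x\in\{\pm1\}^n\mid f(x)\le C_0\sqrt r\}$ contains at least half of all sign vectors [19, Sect. 4.4]. Put $\alpha=2C_0\rho\sqrt r$, and let $\Pi'$ be obtained from $\Pi$ by adding $x\in X$ and $\tau\le\alpha$. By (16), every $x\in\mathcal S$ is the projection of a point of $\Pi'$. Fix one such point for each $x$.

On $\Pi'$ we have $f(x)\le\alpha$. Hence, for each $w\in\{\pm1\}^r$, the affine function $1-w^T\Gamma(x)w/(r\alpha)$ is nonnegative on $\Pi'$. By Farkas' lemma, it agrees there with a nonnegative combination of the slacks and the constant 1. With $N'=N+2n+2$, we obtain

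$$1-\frac{w^T\Gamma(x)w}{r\alpha}=\sum_{i=1}^{N'}a_i(x)p_i(w)\qquad(x\in\mathcal S,\ w\in\{\pm1\}^r), \tag{18}$$

where $a_i,p_i\ge0$. Discard zero terms and rescale so that $\mathbb Ep_i=1$. Averaging over $w$ gives $\sum_ia_i(x)=1$.

Let $\beta_i\in R^n$ have entries $\mathbb E[p_i(w)w_jw_l]$, $j<l$. Multiplying (18) by $w_jw_l$ and averaging gives $-2x/(r\alpha)=\sum_ia_i(x)\beta_i$. Taking the inner product with $-x$, we get

$$\frac{r-1}{\alpha}\le\sum_ia_i(x)\,|x^T\beta_i|\qquad(x\in\mathcal S). \tag{19}$$

Put $\Lambda=rnN'$. The left side of (18) is at most $r$. Thus $\max_wp_i(w)>\Lambda$ implies $a_i(x)\le r/\Lambda$. Since $|x^T\beta_i|\le n$, these indices contribute at most 1 to (19).

For the other indices, (17) gives $\|\beta_i\|\le3\ln\Lambda$. By Hoeffding's inequality and a union bound, at least three quarters of all sign vectors satisfy

$$|x^T\beta_i|\le\|\beta_i\|\sqrt{2\ln(8N')}\quad\text{for every }i.$$

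One of them belongs to $\mathcal S$. For this vector, (19) yields

$$\frac{r-1}{2C_0\rho\sqrt r}\le1+3\ln(rnN')\sqrt{2\ln(8N')}.$$

Since $\sqrt r\ge n^{1/4}$, the theorem follows. □

*Remark 4* Theorem 3 is unconditional, and it concerns formulations rather than running time. Convex instances can still be solved in polynomial time by the ellipsoid method. The value $k=1$ reflects the scaling of $d_2$ in Lemma 1, whose entries have polynomially many digits but are exponentially large. The follower's solution is unique in our instances, so the results also hold for the strong formulation.

## 5 Conclusion

Up to an exponentially small error, the convex objectives that the penalty formulation (3) represents with polynomial size include every function satisfying (A3) that polynomial-size circuits can evaluate. As a consequence, (3) cannot in general be improved to a linear formulation of polynomial size, even when the objective is a norm and a factor $n^{1/4-\gamma}$ is allowed for a fixed $\gamma>0$.

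In the other direction, John's ellipsoid and the construction of [4] give every norm a linear formulation of polynomial size with factor $O(\sqrt n)$. The best exponent for norms arising from polynomial-size instances thus lies between $1/4$ and $1/2$, and we leave its value open. Our construction fixes random choices and has size bounds of high degree. We do not know whether it can be carried out deterministically in polynomial time.

## References

1. Aboussoror, A., Mansouri, A.: Weak linear bilevel programming problems: existence of solutions via a penalty method. J. Math. Anal. Appl. **304**, 399–408 (2005)
2. Adleman, L.: Two theorems on random polynomial time. In: Proc. FOCS, pp. 75–83 (1978)
3. Arya, S., da Fonseca, G.D., Mount, D.M.: Optimal approximate polytope membership. In: Proc. SODA, pp. 270–288 (2017)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
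5. Black, A.E., Hertrich, C., Kober, S., Loho, G.: Two linear programs are better than one. arXiv:2610.15909 (2026)
6. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. **40**, 756–772 (2015)
7. Bubeck, S., Eldan, R.: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. **44**, 264–276 (2019)
8. Dyer, M., Frieze, A., Kannan, R.: A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM **38**, 1–17 (1991)
9. Fawzi, H.: On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649 (2018)
10. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
11. Hertrich, C., Loho, G.: Neural networks and (virtual) extended formulations. arXiv:2411.03006 (2024)
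12. Lovász, L., Vempala, S.: Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In: Proc. FOCS, pp. 57–68 (2006)
13. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
14. Lu, J., Shen, Z., Yang, H., Zhang, S.: Deep network approximation for smooth functions. SIAM J. Math. Anal. **53**, 5465–5506 (2021)
15. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
16. Rothvoß, T.: The matching polytope has exponential extension complexity. J. ACM **64**, Article 41 (2017)
17. Saks, M., Zhou, S.: $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci. **58**, 376–403 (1999)
18. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)
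19. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
20. Virtual extended formulations from efficient optimization. Preprint, arXiv:2612.21167 (2026)
21. Zheng, Y., Wan, Z., Sun, K., Zhang, T.: An exact penalty method for weak linear bilevel programming problem. J. Appl. Math. Comput. **42**, 41–49 (2013)
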